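# A one-sided Berry–Esseen bound for Student's statistic with arbitrary right tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent mean-zero observations and all $x\ge1$, the probability that Student's statistic exceeds $x$ is at most the normal tail probability plus an absolute constant times the Lyapunov ratio of the *negative parts* of the observations. The positive parts need only be integrable, so the statistic need not be asymptotically normal. The bound fails at every $x\in(0,1)$. In the i.i.d. case, with the law of the negative part fixed, the excess over the normal tail on $[1,\infty)$ tends to zero for every right tail if and only if the negative part is in the domain of attraction of the normal law.

*AMS subject classifications.* Primary 60F05; secondary 60E15, 62E20.

*Key words and phrases.* Student's statistic, Berry–Esseen bound, one-sided test, heavy tails, self-normalized sums, random chains.

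## 1. Introduction and results

Consider independent mean-zero random variables $X_1,\dots,X_N$, $N\ge2$, not all degenerate and not necessarily identically distributed. Put
$$S=\sum X_i,\qquad V^2=\sum X_i^2,\qquad \overline X=S/N,\qquad \hat\sigma^2=N^{-1}\sum(X_i-\overline X)^2 .$$
Student's statistic is $t=\overline X/\hat\sigma$, with $t=0$ when $\hat\sigma=0$. Let $\Phi$ be the standard normal distribution function and $\overline\Phi=1-\Phi$. We study
$$\delta_N^+=\sup_{x\ge1}\bigl(\mathbf P\{\sqrt N t>x\}-\overline\Phi(x)\bigr).$$
This is the largest amount by which the one-sided $t$-test with normal critical values exceeds a nominal level $\alpha\le\overline\Phi(1)=0.1586\ldots$

Bentkus and Götze (1996) bounded the Kolmogorov distance between $\sqrt Nt$ and $\Phi$ by the Lyapunov ratio of the observations. We show that the level of the one-sided test is controlled by the negative parts $X_i^-=\max\{-X_i,0\}$ alone. Below, $c,c_1,\dots$ are positive absolute constants, and $c$ may vary from line to line.

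**Theorem 1.1.** *If the negative parts have finite third moments, then*
$$\delta_N^+\le c\,\frac{\sum\mathbf E(X_i^-)^3}{\bigl(\sum\mathbf E(X_i^-)^2\bigr)^{3/2}}.$$

For i.i.d. observations this gives $\delta_N^+=O(N^{-1/2})$, even when the variance is infinite and $\sqrt Nt$ has a nonnormal limit or no limit. The order is attained by smooth bounded laws with negative skewness, by the expansion of Hall (1987). Theorem 1.1 is contained in the next bound.

**Theorem 1.2.** *Fix $0\le u\le\infty$, put $Z_i=|X_i\wedge u|$, and suppose that $s^2=\sum\mathbf EZ_i^2<\infty$. Then*
$$\delta_N^+\le cs^{-2}\sum\mathbf EZ_i^2\mathbf I\{Z_i>s\}+cs^{-3}\sum\mathbf EZ_i^3\mathbf I\{Z_i\le s\}.$$

The choice $u=\infty$ gives the classical right-hand side, and $u=0$ involves the negative parts only. Our main theorem needs no moments beyond the first. Let $\psi(y)=y\wedge y^3$ for $y\ge0$.

**Theorem 1.3.** *Let $B>0$ and $\varepsilon>0$ be such that the variables $Y_i=X_i/B$ satisfy*
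$$\sum\mathbf E\,\psi(Y_i^-)\le\varepsilon,\qquad \sum\mathbf E\,|Y_i|\,(|Y_i|\wedge\varepsilon)\ge1. \tag{1.1}$$
*Then $\delta_N^+\le c\varepsilon$.*

The right tails enter (1.1) only through a lower bound. For example, take i.i.d. observations with $\mathbf P\{X_1>y\}\asymp y^{-p}$ and $\mathbf P\{X_1<-y\}=O(y^{-r})$, where $1<p<2$ and $p<r<3$. Choosing $B^p\asymp N\varepsilon^{2-p}$ gives
$$\delta_N^+=O\bigl(N^{-(r-p)/(p+r(2-p))}\bigr),$$
although both tails may have infinite variance.

The remaining statements concern a fixed sequence of nondegenerate i.i.d. mean-zero observations.

**Corollary 1.4.** *We have $\delta_N^+\to0$ provided that*
$$\lim_{\tau\to\infty}\frac{\tau\,\mathbf EX_1^-\mathbf I\{X_1^->\tau\}}{\mathbf E|X_1|(|X_1|\wedge\tau)}=0. \tag{1.2}$$

Among conditions on the left tail alone, we can identify the exact one.

**Theorem 1.5.** *Let $\zeta\ge0$ satisfy $0<\mathbf E\zeta<\infty$ and $\mathbf P\{\zeta=0\}>0$. Then $\delta_N^+\to0$ for every mean-zero law with $X_1^-$ distributed as $\zeta$ if and only if*
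$$\lim_{\tau\to\infty}\frac{\tau^2\,\mathbf P\{\zeta>\tau\}}{\mathbf E\zeta^2\mathbf I\{\zeta\le\tau\}}=0. \tag{1.3}$$
*If (1.3) fails, then every such law which is bounded above satisfies*
$$\lim_{x\to\infty}\ \limsup_{N\to\infty}\ \mathbf P\{\sqrt Nt>x\}/\overline\Phi(x)=\infty. \tag{1.4}$$

The threshold $1$ in the definition of $\delta_N^+$ is also exact.

**Proposition 1.6.** *For each $0<x<1$ there is a mean-zero law, bounded below, for which $\limsup_N\mathbf P\{\sqrt Nt>x\}>\overline\Phi(x)$.*

To deduce Theorem 1.2 from Theorem 1.3, write its right-hand side as $cL$. We may assume $L\le1/2$. Take $B=s/2$ and $\varepsilon=8L$. Since $X_i^-\le Z_i$, the first condition in (1.1) holds. For the second, use $Z_i\le|X_i|$ and apply $y(y\wedge\varepsilon)\ge y^2-y^3/\varepsilon$ to $y=Z_i\mathbf I\{Z_i\le s\}/B$. The sum is then at least $4(1-L)-1\ge1$.

**Remark.** The proofs give the same upper bounds for the self-normalized sum $S/V$. We have not computed the constants, and we do not claim that (1.2) is necessary for an individual law.

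The bound of Bentkus and Götze (1996) was extended to unequal distributions by Bentkus, Bloznelis and Götze (1996). See Pinelis (2012) for explicit constants and Hall and Wang (2004) for exact rates. Giné, Götze and Mason (1997) proved that, for i.i.d. observations, a standard normal limit requires the whole law to be centered and attracted to the normal law. Li, Liu, Shao, Shi and Xu (2026) treat triangular arrays. The other limit laws were described by Logan, Mallows, Rice and Shepp (1973) and Chistyakov and Götze (2004). Thus no estimate of the distance to $\Phi$ can justify the test once either tail is heavy. Theorem 1.5 is a one-sided counterpart of the Giné–Götze–Mason theorem, since (1.3) describes the domain of attraction of the normal law.

Conservativeness of the $t$-test was studied by Efron (1969) under symmetry and by Bakirov and Székely (2006) for normal scale mixtures. The work closest to ours concerns a different test. Let $\eta_1,\eta_2,\dots$ be independent standard exponential variables, and for a vector $w$ put
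$$W(w)=\sum w_i\eta_i,\qquad K(w)=\mathbf P\{W(w)\le0\}. \tag{1.5}$$
This is a tail probability of the Bayesian bootstrap of Rubin (1981). Settling a conjecture of Gaffke (2005), Vlassis and Thomas (2026) showed that $K(X_1,\dots,X_N,-b)$ is a valid $p$-value when all $X_i\ge-b$. Tests for observations with a known bound are studied further by Ming, Ramdas, Shen, Wang and Waudby-Smith (2026) and Zhu and Duchi (2026). Ramdas and Martinez-Taboada (2026) construct confidence sets from a bound on an absolute moment. Under the i.i.d. assumptions of Theorem 1.1, truncating at $-b$ in order to use the Vlassis–Thomas theorem costs about $b/\sqrt N+\sqrt N/b^2$, which is at best of order $N^{-1/6}$.

From Vlassis and Thomas we take the reduction to two-point laws and the idea of building a chain in the discrete cube by inserting the coordinates at random positions. Their chains dominate the product measure and use a common lower bound. We attach the levels to the edges of the chain instead of its vertices. This gives an exact representation of the product measure, with no common bound (Lemma 2.3). It places $K(X_1,\dots,X_N)$ within one unobserved summand of a uniform variable. The main step is to show that the $k$th summand causes an error of order $\mathbf E(X_k^-)^3$, whatever its right tail.

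## 2. Proofs

We begin with three short arguments.

**Proof of Theorem 1.1.** Take $u=0$ in Theorem 1.2. ∎

**Proof of Corollary 1.4.** Let $Q(\tau)$ be the denominator in (1.2). It is nondecreasing, and for $0<\kappa<1$,
$$\tau^2\mathbf E\psi(X_1^-/\tau)\le\kappa Q(\tau)+\tau\mathbf EX_1^-\mathbf I\{X_1^->\kappa\tau\}.$$
By (1.2), the left-hand side is therefore $o(Q(\tau))$. Fix $0<\varepsilon<1$, choose $\tau=\tau_N\to\infty$ with $N\varepsilon^2Q(\tau)=\tau^2$, and put $B=\tau/\varepsilon$. The second sum in (1.1) equals $1$, and the first tends to zero. Hence $\limsup\delta_N^+\le c\varepsilon$. ∎

**Proof of Proposition 1.6.** The Edgeworth expansion gives
$$\mathbf P\{\eta_1+\dots+\eta_k\le k-x\sqrt k\}=\overline\Phi(x)+\frac{(1-x^2)\Phi'(x)+o(1)}{3\sqrt k}.$$
So there are $k$ and $0<\lambda<k-x\sqrt k$ such that a Poisson variable $\Pi$ with mean $\lambda$ satisfies $\mathbf P\{\Pi\ge k\}>\overline\Phi(x)$.

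Take $N_1$ large, $N_{j+1}=N_j^5$ and $h_j=N_j^{3/4}$. Let $Y$ equal $h_j$ with probability $\lambda/N_j$, $j\ge1$, and $0$ otherwise. Put $X_1=Y-\mathbf EY$. For $N=N_j$, the atoms above $h_j$ occur in the sample with probability $o(1)$ and contribute $o(1)$ to $N\mathbf EY$. The atoms below $h_j$ contribute at most $N_jh_{j-1}^2=o(h_j^2)$ to the expected sum of squares. Thus $(S/h_j,N\hat\sigma^2/h_j^2)$ converges in law to $(\Pi-\lambda,\Pi)$. Finally, $(\Pi-\lambda)/\sqrt\Pi>x$ when $\Pi\ge k$. ∎

For Theorems 1.3 and 1.5 we need some facts about the sums (1.5). The variables $\eta,\eta_1,\dots$ are standard exponential and $\xi$ is standard normal. They are independent of each other and of the observations. We write $(w,s)$ for the vector $w$ with the entry $s$ appended.

A sum of independent multiples of exponential and normal variables has a log-concave density $g$. If $G$ is its distribution function, then $g/G$ is nonincreasing and $g/(1-G)$ is nondecreasing. If its variance is at least $v$, then $\|g\|_\infty\le v^{-1/2}$ [Lovász and Vempala (2007), Lemma 5.5], and so $g$ has total variation at most $2v^{-1/2}$. Consequently, if the sum contains three disjoint blocks of variance at least $v$ each, then $g'$ is Lipschitz and
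$$\|g\|_\infty\le v^{-1/2},\qquad \|g''\|_\infty\le4v^{-3/2}. \tag{2.1}$$
Since $g\ge0$, Taylor's formula also gives
$$(g')^2\le2g\,\|g''\|_\infty. \tag{2.2}$$

Let subscripts $s,s'$ indicate the addition of independent exponential terms with these coefficients. Comparing characteristic functions, we get
$$g=g_s+sg_s',\qquad G_s-G_{s'}=(s'-s)\,g_{s,s'}. \tag{2.3}$$
If $w$ has entries of both signs, then $W(w)$ has a continuous positive density. Denote its value at $0$ by $f(w)$. Whenever the right-hand side is defined, (2.3) yields
$$K(w,s)-K(w,s')=(s'-s)f(w,s,s'). \tag{2.4}$$

The first lemma is proved by known methods. The counting of zeros is as in Hirschman and Widder (1955). The deformation of the weights follows work on quadratic forms; see Székely and Bakirov (2003) and Hallman (2024).

**Lemma 2.1.** *Let $Z=\sigma\xi+\sum s_i(\eta_i-1)$, where $s_i\ge0$ and $\sigma^2+\sum s_i^2=1$. Then $\mathbf P\{Z\le z\}\le\Phi(z)$ for $z\le-1$ and for $z\ge5/2$.*

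**Proof.** By continuity we may assume $\sigma>0$, and we discard zero weights. Let $g$ be the density of $Z$ and put $g_i=g_{s_i}$.

For $s>0$, the function $e^{z/s}g_s''$ vanishes at $-\infty$ and has derivative $e^{z/s}g''/s$. By Rolle's theorem, $g_s''$ has no more zeros than $g''$, counted with multiplicity. Starting from the normal density, we conclude that each density of this type has exactly two inflection points, one on either side of its mode. Rolle's theorem also places the second zero of $g''$ between the two zeros of $g_s''$.

Differentiating the characteristic function of $Z$ gives $-zg=\sigma^2g'+\sum s_i^2g_i'$. Substitute $g_i'=g'-s_ig_i''$ in this identity, and also differentiate it. We obtain
$$zg=-g'+\sum s_i^3g_i'',\qquad g+zg'=-\sigma^2g''-\sum s_i^2g_i'', \tag{2.5}$$
and hence
$$(z^2-1)g=\sigma^2g''+\sum s_i^2(1+zs_i)g_i''. \tag{2.6}$$

At the mode $z_0$ of $g$ we have $g''<0$ and $g_i''=-g_i'/s_i<0$. Since $s_i<1$, (2.5) gives $z_0>-1$. Thus $g$ and all the $g_i$ increase on $(-\infty,-1]$. By (2.6), one of them has a nonnegative second derivative at $-1$, and it is therefore convex on $(-\infty,-1]$. Let $s=\max s_i$. The variable $s\eta$ has the law of $s_i\eta$ plus an independent nonnegative variable. So $g_s$ is a mixture of right translates of the function just found, and it too is convex on $(-\infty,-1]$.

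At the second zero of $g''$ all the $g_i''$ are negative, so (2.6) shows that this zero is at most $1$. Apply this fact, after standardization, to $Z+s\eta$. It follows that $g_s$ is convex to the right of $s+\sqrt{1+s^2}<5/2$.

Suppose that $k$ of the weights equal $s$. Vary them together, adjusting $\sigma$ to keep the variance equal to $1$. Characteristic functions give
$$\frac{\partial}{\partial s}\mathbf P\{Z\le z\}=-ks^2g_s''(z),$$
which is nonpositive for the stated values of $z$. Lower these weights to the next largest weight and repeat until all are zero. The probability does not decrease, and it ends at $\Phi(z)$. ∎

For $w\ne0$, replace each term $w_i\eta_i$ with $w_i<0$ by an independent normal variable with the same mean and variance. Let $\Delta(w)$ be the Kolmogorov distance between the resulting sum and $W(w)$.

**Lemma 2.2.** *Put $S=\sum w_i$ and $V^2=\sum w_i^2$. For $z\le-1$ and for $z\ge5/2$,*
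$$K(w)\le\Phi(z)+(-z-S/V)^++\Delta(w). \tag{2.7}$$
*Moreover,*
$$\Delta(w)\le c\max_iw_i^-/V. \tag{2.8}$$

**Proof.** After the replacement the sum is $S+VZ$, with $Z$ as in Lemma 2.1. The density of $Z$ is at most $1$, which gives (2.7).

For independent centered summands of total variance $1$, both the uniform and the $L^1$ distance from the distribution function of the sum to $\Phi$ are at most $c$ times the sum of the third absolute moments [Chen, Goldstein and Shao (2011), Chapters 3 and 4]. If the negative entries carry at least half of $V^2$, the uniform bound gives (2.8). Otherwise the positive terms have a density bounded by $\sqrt2/V$, and the $L^1$ bound gives (2.8). ∎

In Lemmas 2.3–2.6 each $X_i$ takes two values $-a_i<0<b_i$. Put
$$d_i=a_i+b_i,\qquad p_i=\mathbf P\{X_i=b_i\}=a_i/d_i,\qquad q_i=1-p_i,\qquad m_i=q_ia_i=p_ib_i.$$
The possible values of $X=(X_1,\dots,X_N)$ are the vertices of a cube. We identify an edge in direction $i$ with the vector consisting of the $N-1$ common coordinates of its endpoints and *both* $-a_i$ and $b_i$.

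A *chain* is an increasing path $\omega^0,\dots,\omega^N$ from the lowest vertex to the highest, with edges $e_1,\dots,e_N$. By (2.4),
$$1=K(\omega^0)>K(e_1)>K(\omega^1)>\dots>K(e_N)>K(\omega^N)=0.$$
Put $\ell_0=1$, $\ell_j=K(e_j)$ and $\ell_{N+1}=0$, and define $\omega(u)=\omega^j$ for $\ell_{j+1}<u\le\ell_j$. Let $U$ be uniform on $(0,1)$.

**Lemma 2.3 (Representation).** *There is a random chain, independent of $U$, for which $\omega(U)$ has the law of $X$.*

**Proof.** For one coordinate, $K(-a_1,b_1)=p_1$, as required. Suppose that the chain has been built for $n-1$ coordinates, and condition on it. Write $a,b,p,q$ for the parameters of $X_n$. For an old edge $e$, define $\theta(e)\in(0,1)$ by
$$K(e)=\theta(e)K(e,-a)+(1-\theta(e))K(e,b). \tag{2.9}$$
By (2.4) and (2.3),
$$1-\theta(e)=\frac{p\,f(e,-a)}{f(e,-a,b)},\qquad \theta(e)=\frac{q\,f(e,b)}{f(e,-a,b)}=q\bigl(1-a\lambda(e)\bigr), \tag{2.10}$$
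where $\lambda(e)$ is the logarithmic derivative at $0$ of the density of $W(e,-a,b)$.

Put $\lambda_0=-1/b$, $\lambda_j=\lambda(e_j)$ for $1\le j<n$, and $\lambda_n=1/a$. Let $g$ and $G$ be the density and distribution function of $W(\omega^j,-a,b)$. We claim that, for $0\le j<n$,
$$-\frac{g(0)}{1-G(0)}\le\lambda_j\le\frac{g'(0)}{g(0)}\le\lambda_{j+1}\le\frac{g(0)}{G(0)}. \tag{2.11}$$
If $j<n-1$, then $e_{j+1}=(\omega^j,s)$ with $s>0$. In this case $\lambda_{j+1}$ is the average of the nondecreasing function $y\mapsto(g'/g)(-y)$, $y>0$, with weight $g(-y)e^{-y/s}$. This proves the third inequality. Removing the decreasing factor $e^{-y/s}$ can only raise the average, which proves the fourth. If $j=n-1$, then $g(y)$ is proportional to $e^{y/a}$ for $y\le0$, and both are equalities. The first two inequalities follow by reflection.

Thus $\theta_j=q(1-a\lambda_j)$ is nonincreasing, with $\theta_0=1$ and $\theta_n=0$. Choose $J\in\{0,\dots,n-1\}$ with $\mathbf P\{J\ge j\}=\theta_j$. The new chain follows the old one up to $\omega^J$ with last coordinate $-a$. It then switches this coordinate to $b$ and follows the rest of the old chain.

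By (2.9), the expected level of each old edge is unchanged. So the vertices $(\omega^j,-a)$ and $(\omega^j,b)$ together receive mass $\ell_j-\ell_{j+1}$. Distinguishing $J<j$ from $J=j$, we find that $(\omega^j,b)$ receives
$$(1-\theta_j)\bigl[K(e_j,b)-K(\omega^j,-a,b)\bigr]+(1-\theta_{j+1})\bigl[K(\omega^j,-a,b)-K(e_{j+1},b)\bigr]. \tag{2.12}$$
Here the first term is absent for $j=0$, and $K(e_n,b)$ is read as $0$.

For an old edge $e=(\omega,s)$ incident to $\omega$, (2.4) and (2.10) give
$$(1-\theta(e))\bigl[K(e,b)-K(\omega,-a,b)\bigr]=-p(a+s)f(e,-a)=p\bigl[K(e)-K(\omega,-a)\bigr].$$
Hence the two terms in (2.12) equal $p[\ell_j-K(\omega^j,-a)]$ and $p[K(\omega^j,-a)-\ell_{j+1}]$. This also holds at the two ends. At the bottom, $K(\omega^0,-a)=1$. At the top, $K(\omega^{n-1},-a,b)=pK(\omega^{n-1},-a)$ by the lack of memory of the exponential law. So (2.12) equals $p(\ell_j-\ell_{j+1})$, and the induction is complete. ∎

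From now on $X=\omega(U)$, with the chain constructed above. Let $A_k$ be the event that the chain enters $X$ along its edge in direction $k$ and that $U>K(X)$. Then
$$U\le K(X)\ \text{ outside }\textstyle\bigcup_kA_k,\qquad U\le K(X,-a_k)\le K(X)+a_k/V\ \text{ on }A_k. \tag{2.13}$$
The next estimate involves $q_ka_k^2=\mathbf E(X_k^-)^2$ rather than the variance of $X_k$.

**Lemma 2.4.** *Let $\mathcal D$ be a set of vertices. Suppose that each of them has, among its first $k-1$ coordinates, three disjoint blocks with sums of squares at least $v$. Then*
$$\mathbf P\{A_k,\ X\in\mathcal D\}\le17\,v^{-1}q_ka_k^2\,\max\mathbf P\{X\in\mathcal D\mid X_1,\dots,X_k\}.$$

**Proof.** For an edge $e$ of the $n$-dimensional cube, let $\mu_n(e)$ be $f(e)$ times the probability that the chain at stage $n$ contains $e$. If $e$ has direction $k$ and upper endpoint $\omega$, then $\mathbf P\{A_k,X=\omega\}=a_k\mu_N(e)$ by (2.4).

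A log-concave density satisfies $g(y)g(-y')\le g(0)g(y-y')$ for $y,y'\ge0$. Integration gives $f(e,-a)f(e,b)\le f(e)f(e,-a,b)$. Thus, by (2.10),
$$\mu_n(e,-a_n)\le q_n\mu_{n-1}(e),\qquad \mu_n(e,b_n)\le p_n\mu_{n-1}(e).$$
Apply this for $n=N,\dots,k+1$. With $\mathcal D'$ the projection of $\mathcal D$ onto the first $k-1$ coordinates, it remains to prove that
$$\sum_{\omega\in\mathcal D'}\mu_k(\omega,-a_k,b_k)\le17\,q_ka_k/v.$$
In the notation of the $k$th insertion, the left-hand side is
$$q_ka_k\,\mathbf E\sum_{j:\ \omega^j\in\mathcal D'}(\lambda_{j+1}-\lambda_j)\,f(\omega^j,-a_k,b_k). \tag{2.14}$$

Let $\omega^j\in\mathcal D'$, and take $g,G$ as in (2.11). By (2.1) and (2.2), $\sqrt g$ is Lipschitz with constant $\kappa=(2v^{-3/2})^{1/2}$. So $G(0)$ and $1-G(0)$ are both at least $g(0)^{3/2}/(3\kappa)$. Together with (2.11), this gives
$$g(0)\le\min\{v^{-1/2},\,18v^{-3/2}\lambda^{-2}\}\qquad\text{for all }\lambda\in[\lambda_j,\lambda_{j+1}].$$
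These intervals do not overlap. The sum in (2.14) is therefore at most the integral of this minimum over $\mathbf R$, which is $4\sqrt{18}/v<17/v$. ∎

We also need an inequality of Kolmogorov–Rogozin type for quantiles. Its proof uses the covariance argument familiar from Stein's method [Chen, Goldstein and Shao (2011), Chapter 3].

**Lemma 2.5.** *Let $w$ be a fixed vector such that the density of $W(w)$ is at most $M$. Let $I$ be a nonempty set of indices with $a_i\le\gamma$, and let $2\gamma M\le\beta\le1/2$. Denote by $R$ the $\beta$-quantile of $W(w,(X_i)_{i\in I})$, regarded as a function of the $X_i$. Then, for $a\ge\gamma$,*
$$\mathbf P\{0\le R\le2a\}\le8a/D,\qquad\text{where } D^2=\sum_{i\in I}p_iq_i(d_i\wedge\gamma)^2.$$

**Proof.** Replace one $X_i$ by a real parameter $s$, and let $g,G$ be the density and distribution function of the whole sum. By (2.3),
$$dR/ds=\mathbf E\,g(R-s\eta)/g(R)\ge0.$$
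We have $G(R-\gamma)\ge\beta/2$ and $1-G(R+\gamma)\ge(1-\beta)/2$. The monotonicity of $g/G$ and $g/(1-G)$ then gives $g\ge g(R)/2$ on $[R-\gamma,R+\gamma]$. Hence $dR/ds\ge1/4$ for $|s|\le\gamma$. Switching $X_i$ from $-a_i$ to $b_i$ therefore raises $R$ by at least $r_i/4$, where $r_i=d_i\wedge\gamma$.

Let $\chi$ be the nearest-point map onto $[-\gamma,2a+\gamma]$. Let $\partial_i\ge0$ be the increment of $\chi(R)$ when $X_i$ is switched in this way. On $\{0\le R\le2a\}$ we have $\partial_i\ge r_i/4$. The variable $Y=\sum_Ir_i(\mathbf I\{X_i=b_i\}-p_i)$ has variance $D^2$, and $|\chi-a|\le2a$. Thus
$$2aD\ge\mathbf EY\chi(R)=\sum_Ir_ip_iq_i\,\mathbf E\partial_i\ge\tfrac14D^2\,\mathbf P\{0\le R\le2a\}.\qquad∎$$

**Lemma 2.6.** *Suppose that $\gamma>0$ satisfies*
$$\sum q_i\psi(a_i)\le\gamma,\qquad \sum_{i:\ a_i\le\gamma}\rho_i\ge\frac14,\qquad\text{where }\rho_i=m_i(d_i\wedge\gamma). \tag{2.15}$$
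*Then $\mathbf P\{S>xV\}\le\overline\Phi(x)+c\gamma$ for all $x\ge1-\gamma$.*

**Proof.** We may assume that $\gamma$ is smaller than any given absolute constant. Let $c_1\ge1$ be the constant in (2.18) below, and put $c_2=(8c_1)^{-1/3}$.

For the indices with $a_i>c_2$, (2.15) gives $q_i\le1/2$ and $\sum b_i\le2\sum q_ia_i\le c_3\gamma$. Deleting these variables lowers $S$ by at most $c_3\gamma$ and does not increase $V$. So we may assume that
$$a_i\le c_2\ \text{ for all } i,\qquad \sum q_ia_i^3\le\gamma,$$
provided that we estimate the probability of $\mathcal E=\{S>xV-c_3\gamma\}$. By (2.7) with $z=-\max\{x,1\}$,
$$K(X)\le\overline\Phi(x)+\gamma+c_3\gamma/V+\Delta(X)\qquad\text{on }\mathcal E. \tag{2.16}$$

Random error terms are handled by monotonicity along the chain. Let $\Lambda\ge0$ be a function on the cube which is nonincreasing in each coordinate. Put $\Lambda^*=\inf_{u>1/2}\Lambda(\omega(u))$. Then $\Lambda^*$ is independent of $U$, and $\mathbf E\Lambda^*\le2\mathbf E\Lambda(X)$. Hence, for $\alpha\ge0$,
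$$\mathbf P\{U\le\alpha+\Lambda^*\}\le\alpha+2\mathbf E\Lambda(X). \tag{2.17}$$
Let $X^{(k)}$ be $X$ with its $k$th coordinate set to $-a_k$. The definition of $\omega(u)$ gives two facts:

(i) If $U\le1/2$, then $\Lambda(X)\le\Lambda^*$.

(ii) If $A_k$ occurs and $K(X,-a_k)\le1/2$, then $\Lambda(X^{(k)})\le\Lambda^*$.

Divide the indices with $a_i\le\gamma$ into the set $I'$ where $b_i>\gamma^{-2/3}$ and the remaining set $I''$. The weights $\rho_i$ sum to at least $1/8$ on one of these sets.

*Case 1: $\sum_{I'}\rho_i\ge1/8$.* Then $\sum_{I'}a_i\ge1/(8\gamma)$. On $\mathcal E\cap\{V<\gamma^{-2/3}\}$ we have $X_i=-a_i$ for all $i\in I'$, so the other observations sum to at least $1/(9\gamma)$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$,
$$\mathbf E\exp\sum_{i\notin I'}\bigl(\gamma^{2/3}X_i-\gamma^{4/3}X_i^2\bigr)\le1.$$
This event therefore has probability at most $\exp(1-\gamma^{-1/3}/9)\le c\gamma$.

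Now consider $\mathcal E\cap\{V\ge\gamma^{-2/3}\}$. With sufficiently large constants, put $\alpha=\overline\Phi(x)+c\gamma\le1/4$ and $\Lambda(\omega)=c\gamma^{2/3}\max_i\omega_i^-\le1/4$. By (2.16), (2.8) and (2.13),
$$K(X)\le\alpha+\Lambda(X),\qquad K(X,-a_k)\le\alpha+\Lambda(X^{(k)})\ \text{ on }A_k.$$
Facts (i) and (ii) show that $U\le\alpha+\Lambda^*$. Since $\mathbf E\max X_i^-\le(\sum q_ia_i^3)^{1/3}\le\gamma^{1/3}$, the result follows from (2.17).

*Case 2: $\sum_{I''}\rho_i\ge1/8$.* Each of these weights is at most $\gamma^2$. Sorting $I''$ by increasing $d_i$, we can choose four consecutive disjoint groups $I_0,I_1,I_2,I_3$, each of weight at least $1/40$. Put
$$h=\max\Bigl\{1,\ \gamma^{-1}\max_{i\in I_0}d_i\Bigr\}.$$
Number the variables so that $I_1,I_2,I_3$ are inserted into the chain first and $I_0$ last. The first three groups will smooth the density in Lemma 2.4, and the last will be used in Lemma 2.5. Large jumps weaken the second estimate by the factor $\sqrt h$ but improve the first by the factor $h$.

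For $i\in I_1\cup I_2\cup I_3$, the variable $|X_i|(|X_i|\wedge h\gamma)$ is at most $X_i^2$ and at most $h\gamma^{1/3}$. Its mean is at least $m_i(d_i\wedge h\gamma)\ge h\rho_i$. Apply Chernoff's bound for the lower tail in each of these groups. Also apply Chebyshev's inequality to $\sum_{a_i\le\gamma}(X_i^-)^3$, which has mean at most $\gamma$ and variance at most $\gamma^4$. We find that, with probability at least $1-c\gamma$,

(a) $\sum_{I_j}X_i^2\ge h/80$ for $j=1,2,3$;

(b) $\sum_{a_i\le\gamma}(X_i^-)^3\le2\gamma$.

Fix a value of $X$ satisfying (a), and let $g,G$ be the density and distribution function of $W(X)$. Then $\|g\|_\infty\le1/V\le9$, and
$$2\|g''\|_\infty\le c_1,\qquad \Delta(X)\le c_1\sum(X_i^-)^3. \tag{2.18}$$
The first bound is (2.1). For the second, replace the negative terms by normal variables one at a time. At each step the other terms contain three blocks of variance at least $1/80-\gamma^2\ge1/100$. So (2.1) and a third-order Taylor expansion of their distribution function apply. In particular, $c_1$ does not depend on $c_2$.

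Put $\Lambda(\omega)=c_1\sum_{a_i>\gamma}(\omega_i^-)^3$. Then $\mathbf E\Lambda(X)\le c_1\gamma$, so with probability at least $1-c\gamma$ we also have

(c) $\Lambda(X)\le1/8$.

Let $\mathcal E'$ be the part of $\mathcal E$ on which (a), (b) and (c) hold. By (2.16) and (2.18), on $\mathcal E'$,
$$K(X)\le\alpha+\Lambda(X),\qquad\text{where }\ 18\gamma\le\alpha=\overline\Phi(x)+c\gamma\le1/4.$$
Under (c), let $R$ be the quantile of $W(X)$ of order $\alpha+\Lambda(X)$. Thus $R\ge0$ on $\mathcal E'$. We split $\mathcal E'$ into three parts.

First suppose that no $A_k$ with $a_k>\gamma$ occurs. By (2.13), $U\le\alpha+9\gamma+\Lambda(X)\le1/2$. Fact (i) gives $U\le\alpha+9\gamma+\Lambda^*$.

Next suppose that $A_k$ occurs with $a=a_k>\gamma$ and $R>2a$. Expanding $G$ about $2a$ and using (2.2), we get
$$K(X,-a)=\mathbf E\,G(a\eta)\le G(2a)-ag(2a)+a^2g'(2a)+a^3\|g''\|_\infty\le G(2a)+2a^3\|g''\|_\infty,$$
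where the expectation is over $\eta$. Hence
$$K(X,-a_k)\le\alpha+\Lambda(X)+c_1a_k^3=\alpha+\Lambda(X^{(k)})\le1/2.$$
Fact (ii) gives $U\le\alpha+\Lambda^*$. By (2.17), the first two parts together have probability at most $\overline\Phi(x)+c\gamma$.

In the third part, for some $k$ with $a_k>\gamma$, the event $A_k$ occurs and $X\in\mathcal D_k$. Here $\mathcal D_k$ is the set of vertices satisfying (a), (c) and $0\le R\le2a_k$. Conditions (a) and (c) and the order of the quantile do not depend on the coordinates in $I_0$. Moreover,
$$\sum_{I_0}p_iq_i(d_i\wedge\gamma)^2=\sum_{I_0}\rho_i\,\frac{d_i\wedge\gamma}{d_i}\ge\frac1{40h}.$$
Conditioning on all coordinates outside $I_0$ and applying Lemma 2.5, we obtain
$$\mathbf P\{X\in\mathcal D_k\mid X_1,\dots,X_k\}\le ca_k\sqrt h.$$
Lemma 2.4 with $v=h/80$ now gives $\mathbf P\{A_k,X\in\mathcal D_k\}\le cq_ka_k^3$. The sum over $k$ is at most $c\gamma$, and the lemma is proved. ∎

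**Proof of Theorem 1.3.** We may take $B=1$ and $\varepsilon\le1/4$. Every mean-zero law is a mixture of mean-zero laws on at most two points [Kallenberg (2002), Lemma 14.4]. So we may first draw independent pairs $(a_i,b_i)$ and then draw the $X_i$ from the corresponding laws. Components concentrated at $0$ are discarded.

Given the pairs, put
$$L=\sum q_i\psi(a_i),\qquad \nu_i=m_i\bigl((a_i\wedge\varepsilon)+(b_i\wedge\varepsilon)\bigr).$$
By (1.1), $\mathbf EL\le\varepsilon$ and $\sum\mathbf E\nu_i\ge1$. If $a_i>4\varepsilon$, then $\nu_i\le2\varepsilon q_ia_i\le q_i\psi(a_i)/(8\varepsilon)$. Therefore $\sum\nu_i\mathbf I\{a_i\le4\varepsilon\}$ has mean at least $7/8$. Its terms are independent and at most $8\varepsilon^2$. By Chebyshev's inequality it is at least $1/2$, except on an event of probability at most $c\varepsilon^2$.

Outside that event, (2.15) holds with $\gamma=\max\{4\varepsilon,L\}$, because $\nu_i\le2\rho_i$. Since $\mathbf E\gamma\le5\varepsilon$, Lemma 2.6 yields
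$$\mathbf P\{S>xV\}\le\overline\Phi(x)+c\varepsilon\qquad\text{for }x\ge1-4\varepsilon. \tag{2.19}$$

It remains to pass to Student's statistic. From (1.1) and $y\le1+\psi(y)$,
$$1\le2\varepsilon\sum\mathbf EX_i^-\le2\varepsilon(N+\varepsilon),$$
so $1/N\le4\varepsilon$. For $x\ge1$, the inequality $\sqrt Nt>x$ implies $S>x_NV$, where $x_N=x(1+x^2/N)^{-1/2}\ge1-2\varepsilon$. Also $\overline\Phi(x_N)\le\overline\Phi(x)+c/N$. For $x\le\sqrt N$ this follows from $x_N\ge x/\sqrt2$ and $x-x_N\le x^3/(2N)$. For $x>\sqrt N$ it follows from $x_N\ge\sqrt{N/2}$. Now apply (2.19) at $x_N$. ∎

**Proof of Theorem 1.5.** Condition (1.3) is equivalent to $\tau\mathbf E\zeta\mathbf I\{\zeta>\tau\}=o(\mathbf E\zeta^2\mathbf I\{\zeta\le\tau\})$ [Csörgő, Szyszkowicz and Wang (2003), Lemma 1]. It therefore implies (1.2), and sufficiency follows from Corollary 1.4.

Assigning the value $\mathbf E\zeta/\mathbf P\{\zeta=0\}$ to $X_1$ on $\{\zeta=0\}$ gives an admissible law which is bounded above. So it suffices to prove (1.4). Let $X_1\le b$, and suppose that (1.3) fails. In this proof $C$ may depend on the law of $X_1$.

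Put $\pi=\mathbf P\{X_1<-\tau\}$. Along some sequence $\tau\to\infty$, the ratio in (1.3) is bounded away from zero. Along this sequence $\tau^2\pi$ is also bounded away from zero, and so
$$\mathbf EX_1^2\mathbf I\{X_1\ge-\tau\}\le C\tau^2\pi.$$
Take $N=\lceil1/\pi\rceil$. The event that no observation falls below $-\tau$ has probability tending to $e^{-1}$. Let $\mathbf P'$ denote probability conditional on this event. Under $\mathbf P'$ the observations are i.i.d. with a mean $\mu$ satisfying $\mu\to0$ and $N\mu\ge\tau$. Put
$$S'=\sum(X_i-\mu),\qquad V'^2=\sum(X_i-\mu)^2.$$
Then $V'\to\infty$ in probability and $\mathbf P'\{\hat\sigma=0\}\to0$.

The variables $\mu-X_i$ have mean zero and are at least $-b$. Decompose them into two-point laws and apply Lemma 2.3 to them. For $z\ge5/2$, the relations (2.7), (2.8) and (2.13) show that $S'<zV'$ implies $U\le\Phi(z)+cb/V'$. Consequently,
$$\liminf\mathbf P'\{S'\ge zV'\}\ge\overline\Phi(z). \tag{2.20}$$

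For large $\tau$, the variable $V'^2/(4\tau^2)$ is a sum of independent $[0,1]$-valued terms with total mean at most $C$. Its exponential moment of order $\theta>0$ is thus at most $\exp(Ce^\theta)$. Fix $A>0$ and take $\theta=4A^2$. Then
$$\mathbf P'\{V'\ge x\tau/A\}\le\exp\bigl(Ce^{4A^2}-x^2\bigr).$$

If $S'\ge(x-A/x)V'$ and $V'<x\tau/A$, then $S\ge S'+\tau>xV'\ge x\sqrt N\hat\sigma$. Hence (2.20) gives, for all large $x$,
$$\limsup_N\mathbf P\{\sqrt Nt>x\}\ge e^{-1}\Bigl(\overline\Phi(x-A/x)-\exp\bigl(Ce^{4A^2}-x^2\bigr)\Bigr).$$
After division by $\overline\Phi(x)$, the right-hand side tends to $e^{A-1}$ as $x\to\infty$. Since $A$ is arbitrary, (1.4) follows. ∎
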